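# Time-reversal symmetry of optimal control characterizes linear thermal media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loos, Monter, Ginot and Bechinger showed that the minimum-work protocol for moving a harmonic trap through a linear medium is symmetric under time reversal. We prove a converse. We consider a probe coupled to finitely many hidden coordinates by a smooth potential whose derivatives of order two and higher are bounded. The Langevin dynamics is overdamped or inertial, has constant friction, and starts in equilibrium. If the optimal protocol is symmetric for short durations and small displacements, then the potential is exactly harmonic in every direction that the trap can excite. Any anharmonicity in these directions, however far from the probe, breaks the symmetry at second or third order in the displacement. In overdamped media this happens at all durations outside a discrete set, and there the symmetry test for optimality accepts a protocol that is not optimal. It also follows that a medium of this class responds linearly at all orders once its second- and third-order responses vanish. A counterexample shows that the converse fails without detailed balance.

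---

Efficient transport at the microscale usually takes place in an environment whose microscopic forces are unknown. Properties of optimal control that do not depend on these forces are therefore especially useful. The standard example is a trap that must be moved a given distance in a given time with the least mean work. For a viscous liquid, this problem was solved in Refs. [1,2].

Loos *et al.* [3] found a property that survives arbitrary memory. For a linear generalized Langevin equation, a process is optimal exactly when the protocol and the mean trajectory are both symmetric under time reversal. They confirmed this in a viscoelastic fluid and proposed the asymmetry as a model-free objective for optimization. Symmetric protocols also arise in linear response theory [4], and related symmetries appear for other boundary conditions [5,6].

It has remained unclear which microscopic media have this symmetry. Numerical studies of particular landscapes find asymmetric optima [7–9], and higher-order response theory has been used to correct optimal protocols [10]. These results do not exclude anharmonic media in which the asymmetry cancels. There is much room for cancellation, since the potential is a function of many variables, while the optimal protocols form only a two-parameter family of curves. The equilibrium description does not settle the question either. Harmonic baths give an exactly linear Langevin equation [11], but Mori's projection also gives a linear equation for the equilibrium motion in an anharmonic bath [12]. Corrections under driving have been studied in Refs. [13,14].

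Here we show that such cancellations are impossible in thermal Langevin media with constant friction and smooth potentials with bounded higher derivatives. Symmetry of the optimal protocol alone, for short durations and small displacements, forces the part of the medium driven by the trap to be harmonic. The first few contributions to the asymmetry can cancel. The next one can vanish only if an equilibrium average of a square vanishes, and this determines the potential pointwise.

## I. Model

Let $Z=(X,Z_2,Z_3,\dots)$ consist of the probe position $X=Z_1$ and finitely many further coordinates, some of which may be periodic. The energy is $U_{\rm med}(Z)+\frac\kappa2(X-\lambda)^2$, where $\lambda$ is the trap center. Writing $U$ for the energy at $\lambda=0$, the dynamics is

$$
m_i\ddot Z_i+\gamma_i\dot Z_i=-\partial_iU(Z)+\delta_{i1}\kappa\lambda(t)+\sqrt{2\gamma_ik_BT}\,\xi_i ,\tag{1}
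$$

with independent white noises $\xi_i$ and $T>0$. We assume throughout:

- **(A1)** $U$ is smooth, and each of its derivatives of order at least two is bounded.
- **(A2)** The Gibbs measure $\pi\propto e^{-U/k_BT}$ exists and has finite second moments. The system starts in equilibrium.
- **(A3)** The medium is either *overdamped* (all $m_i=0$, all $\gamma_i>0$) or *inertial* (all $m_i>0$, all $\gamma_i\ge0$, and $\gamma_1>0$).

No convexity or spatial symmetry is required. The class contains soft particles in a periodic box, bead-spring networks satisfying (A1), and the Prandtl–Tomlinson bath of Ref. [14]. In the inertial case the bath may be Hamiltonian.

The trap moves from $0$ to $\lambda_{\rm f}$ in time $t_{\rm f}$, with jumps allowed. Put $x=\langle X\rangle$, $f=\kappa\lambda$ and $F=\kappa\lambda_{\rm f}$. Integration by parts turns the mean work $\kappa\int\dot\lambda(\lambda-x)\,dt$ into

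$$
\langle W\rangle=\frac{\kappa\lambda_{\rm f}^2}{2}-Fx(0)+J[f],\qquad J[f]=\int_0^{t_{\rm f}}(f-F)\,\dot x\,dt. \tag{2}
$$

In the overdamped case we admit all square-integrable $f$. In the inertial case we admit all $f$ with square-integrable impulse, which includes the delta peaks of Ref. [2]. Appendix A gives the precise spaces. A protocol is *symmetric* if

$$
\lambda(t)+\lambda(t_{\rm f}-t)=\lambda_{\rm f}. \tag{3}
$$

Rescaling the coordinates and the energy brings Eq. (1) to the form

$$
j\ddot Z+\Gamma\dot Z=-\nabla U(Z)+f e_1+\sqrt{2\Gamma}\,\xi. \tag{4}
$$

Overdamped media have $j=0$ and $\Gamma=1$. Inertial media have $j=1$ and diagonal $\Gamma$. We write $\gamma=\Gamma_{11}>0$.

## II. Optimal control in linear media

An anharmonic subsystem that is decoupled from the probe cannot affect the protocol, so the definition of linearity must allow for it.

Call a direction $\theta$ *harmonic* if the Hessian product $\nabla^2U(z)\theta$ is independent of $z$. These directions form a subspace $S$. Let $M$ be the Hessian at the origin, averaged over any periodic coordinates. Then $M\theta=\nabla^2U(z)\theta$ for $\theta\in S$, and $M$ annihilates the periodic directions. Let $G$ be the causal solution of

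$$
j\ddot G+\Gamma\dot G+MG=e_1\delta(t). \tag{5}
$$

We call the medium **linear** if $G(t)\in S$ for all $t>0$, and **nonlinear** otherwise.

In a linear medium, the driven path equals the undriven path plus the convolution $G*f$, for every realization of the noise. The work is then quadratic in $f$, and the symmetry of Ref. [3] follows.

In the overdamped case, linearity means that the span of $e_1,Me_1,M^2e_1,\dots$ lies in $S$. The potential then splits into a quadratic function on this span and a function on its orthogonal complement. Hence the probe is a component of an Ornstein–Uhlenbeck process.

For a nonlinear overdamped medium, we define the **depth** $K\ge1$ as the least integer with $M^{K-1}e_1\notin S$. In a chain of beads that starts at the probe, bead $K$ is the first to feel an anharmonic force.

## III. Optimal control in nonlinear media

**Theorem.** *Assume (A1)–(A3). Let $t_{\rm f}>0$ be arbitrary in the overdamped case and sufficiently short in the inertial case. For all sufficiently small $|\lambda_{\rm f}|$ there is a unique optimal protocol $\lambda^*$, and*

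$$
\lambda^*(t)+\lambda^*(t_{\rm f}-t)-\lambda_{\rm f}=\lambda_{\rm f}^2\,a_2(t)+\lambda_{\rm f}^3\,a_3(t)+O(\lambda_{\rm f}^4), \tag{6}
$$

*where $a_2$ and $a_3$ depend on $t_{\rm f}$.*

1. *If the medium is linear, the left side of Eq. (6) vanishes.*
2. *If the medium is nonlinear, then $(a_2,a_3)\ne(0,0)$ for every sufficiently short $t_{\rm f}$.*
3. *If the medium is nonlinear and overdamped, each bounded interval contains at most finitely many durations with $a_2=a_3=0$.*
4. *If, in addition to the hypotheses of part 3, $U(-z)=U(z)$, then $a_2=0$. The root-mean-square value of $a_3$ is asymptotic to $c\,t_{\rm f}^{\,p}$ as $t_{\rm f}\to0$, with $c>0$ and $p\in\{4K-1,4K\}$.*

Part 1 is the known direction [3]. Whenever $(a_2,a_3)\neq(0,0)$, the optimum is asymmetric for every sufficiently small $\lambda_{\rm f}\neq0$. This gives the following characterization.

**Corollary 1.** *Under (A1)–(A3), the following are equivalent.*

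- (a) *The medium is linear.*
- (b) *The mean displacement $x-x(0)$ is a linear functional of the protocol.*
- (c) *The second- and third-order responses of $x$ to the protocol vanish.*
- (d) *There are arbitrarily short durations at each of which $\lambda^*$ is symmetric for arbitrarily small nonzero displacements.*

*In the overdamped case, any infinite bounded set of durations suffices in (d).*

Indeed, (a) implies the other three statements. Each of those gives $a_2=a_3=0$ at the durations concerned, so the theorem gives (a). In particular, if a noise-averaged linear Langevin equation holds for all protocols in an overdamped medium of this class, then the probe's motion is Gaussian.

Part 4 shows that, in mirror-symmetric overdamped media, the trap motion reveals the depth of a hidden nonlinearity: $K=\lceil p/4\rceil$. For example, if such a medium has $\langle\partial_X^4U\rangle_\pi\ne0$, then in the original units, with $s=t/t_{\rm f}$,

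$$
a_3\simeq-\frac{\langle\partial_X^4U\rangle_\pi}{16\,\kappa}\Big(\frac{\kappa t_{\rm f}}{\gamma_1}\Big)^3 s(1-s)\qquad(t_{\rm f}\to0). \tag{7}
$$

## IV. Rigidity proof

We describe the mechanism here and give the full proof in Appendices A and B.

During a short protocol, the disturbance passes through the harmonic coordinates, much as along Mori's chain [12]. In a nonlinear medium it reaches a first direction $\eta\notin S$. The optimal protocol is close to a constant step in the overdamped case and to a pair of kicks in the inertial case, as in Refs. [15,16]. The displacement along $\eta$ therefore grows as a power of time, and the leading contributions to the asymmetry are governed by polynomials in $s$.

The first contributions are proportional to averages such as $\langle\partial_\eta^3U\rangle_\pi$ and $\langle\partial_\eta^4U\rangle_\pi$. These have no fixed sign and may vanish. The next contribution accounts for the rearrangement of the bath under the anharmonic force. It contains several more averages of either sign, together with

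$$
D=\big\langle|\nabla\partial_\eta^2U|^2\big\rangle_\pi . \tag{8}
$$

The main step is to isolate $D$. Because a signal must travel from the probe to the nonlinearity and back, the relevant polynomial vanishes to high order at $s=1$. Symmetry forces the same at $s=0$, and the degree then leaves only one possible shape,

$$
c\,s^\mu(1-s)^\mu(1-2s).
$$

If the nonlinearity is hidden from the probe, the actual polynomial has no term $s^\mu$, and its term $s^{\mu+1}$ is a nonzero multiple of $D$. Thus $c=0$, and then $D=0$. If the probe itself feels the nonlinearity, two explicit linear equations give the same result.

Finally, $D=0$ means that $\partial_\eta^2U$ is constant everywhere. Since the Hessian is bounded, this forces $\eta\in S$, a contradiction.

## V. Application in machine learning

Ref. [3] trained a network on the total asymmetry $A_x+A_\lambda$. This objective vanishes when Eq. (3) holds and $x(t)+x(t_{\rm f}-t)$ is constant. In a linear medium, reaching zero certifies optimality. One might hope that in a nonlinear medium the objective would stay positive and so warn the user. It does not.

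**Corollary 2.** *Consider a nonlinear overdamped medium satisfying (A1)–(A2), and a duration outside the exceptional set of part 3. For every sufficiently small $\lambda_{\rm f}\ne0$ there is a protocol with $A_x+A_\lambda=0$, and no such protocol is optimal.*

Both directions of the symmetry criterion therefore fail in every such medium. The proof is in Appendix B6.

## VI. Conclusion & Outlook

Within the class (A1)–(A3), time-reversal symmetry of optimal control is equivalent to linearity of the medium. The symmetry is thus a test of the microscopic forces that needs only the motion of the trap, to third order in its displacement.

Detailed balance enters when the average in Eq. (8) becomes a square. Appendix C constructs a nonreciprocal medium with nonlinear mean response whose optimal protocols are exactly symmetric for short durations and small displacements. We have not treated singular potentials, unbounded Hessians or configuration-dependent friction. For inertial media, the behavior at long durations remains open.

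## Appendix A: Existence and expansion of the optimal protocol

We use the units of Eq. (4) and write $\tau=t_{\rm f}$. The letters $c,c'$ denote positive constants that are uniform for bounded $\tau$.

### 1. Protocol space

We identify $f(t)$ with the rescaled protocol $\tau^jf(\tau s)$ on $[0,1]$. For $j=0$, the protocol space is $\mathcal H=L^2(0,1)$. For $j=1$, it is the completion of the smooth protocols in the norm

$$
\|f\|^2=\frac1\tau\int_0^\tau I(t)^2dt+I(\tau)^2,\qquad I(t)=\int_0^tf .
$$

In rescaled form this space is independent of $\tau$ and contains the kicks $\delta_0$ and $\delta_1$.

The reflection $Rf(t)=f(\tau-t)$ is bounded on $\mathcal H$. We call $\varphi$ *even* if $R\varphi=\varphi$ and *odd* if $R\varphi=-\varphi$. Equation (3) reads $f+Rf=F$.

Put $w=\dot x$ and $b(t)=\langle\partial_1U(Z_t)\rangle$. Averaging Eq. (4) gives $j\dot w+\gamma w+b=f$, and hence

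$$
J=\frac j2w_+^2+\int_0^\tau(\gamma w^2+bw-Fw)\,dt. \tag{9}
$$

Here, for $j=1$, $w_+=I(\tau)-\int_0^\tau(\gamma w+b)\,dt$ is the mean velocity after the final kick.

Write $Z=\zeta+ye_1$, where $j\ddot y+\gamma\dot y=f$ with zero initial data. The equation for $\zeta$ depends on $f$ only through the continuous path $y$. By (A1) and Gronwall's inequality, $\zeta$ is a smooth function of $y$, with derivatives bounded uniformly in the noise and the initial state. Thus Eq. (9) defines a smooth functional on $\mathcal H$.

### 2. Existence and uniqueness

Since $b=0$ when $f=0$, the same estimate gives $|b(t)|\le c\int_0^t|f|$ for $j=0$, and $|b(t)|\le c\int_0^t|I|$ for $j=1$. Apply Gronwall's inequality to $f=w+b$, or to $I=w+\int_0^t(\gamma w+b)$. With $\|w\|^2=\tau^{-1}\int w^2$, we obtain

$$
|b|\le c\tau\|w\|,\qquad \|w\|\le c\|f\|,\qquad \|f\|\le c\,(\|w\|+j|w_+|).
$$

For short $\tau$, the term $bw$ in Eq. (9) is absorbed by $\gamma w^2$, so

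$$
J[f]\ge c\tau\|f\|^2-c'\tau|F|\,\|f\| . \tag{10}
$$

For $j=0$ this holds for every $\tau$, because $\int_0^\tau bw\,dt\ge0$. To see this, let $\rho_t$ be the density of $Z_t$, and note that $\langle\partial_1\ln(\rho_t/\pi)\rangle=b$. For piecewise constant $f$, the entropy balance of the Fokker–Planck equation gives

$$
\frac d{dt}\Big\langle\ln\frac{\rho_t}\pi\Big\rangle=fb-\Big\langle\Big|\nabla\ln\frac{\rho_t}\pi\Big|^2\Big\rangle\le fb-b^2=bw .
$$

The relative entropy starts at zero and is nonnegative. The inequality extends to all $f$ by continuity.

At $F=0$, Eq. (10) shows that the Hessian $H$ of $J$ at $f=0$ satisfies $H(\varphi,\varphi)\ge2c\tau\|\varphi\|^2$. For small $F$, the functional is therefore strictly convex on a fixed ball. The implicit function theorem gives a critical point $f^*$ in that ball, smooth in $F$. Outside the ball, Eq. (10) gives $J>0=J[0]$. Thus $f^*$ is the unique global minimizer.

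### 3. Expansion in the displacement

Let $x_r[f]$ be the Taylor term of degree $r$ of the mean trajectory, and define

$$
\mathcal J_r(h,f)=-\int_0^\tau h(\tau-t)\,\dot x_r[f](t)\,dt,\qquad J_r[f]=\mathcal J_r(1-Rf,f).
$$

Then $J[Ff]=F^2J_1[f]+F^3J_2[f]+F^4J_3[f]+\cdots$.

By stationarity, $x_1$ is a convolution, so $\mathcal J_1$ is symmetric on smooth protocols. Hence $J_1$ is invariant under $f\mapsto1-Rf$, and by continuity this holds on $\mathcal H$. This is the argument of Ref. [3], and together with uniqueness it proves part 1 of the theorem. It also shows that even and odd protocols are $H$-orthogonal.

Write $f^*=Ff_1+F^2f_2+F^3f_3+O(F^4)$. The optimality condition gives

$$
J_1'(f_1)=0,\qquad Hf_2=-J_2'(f_1),\qquad Hf_3=-J_3'(f_1)-J_2''(f_1)f_2 . \tag{11}
$$

The first equation has a unique solution, so $f_1+Rf_1=1$. This proves Eq. (6), with $a_r=f_r+Rf_r$ up to positive constant factors that we drop. For even $\varphi$,

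$$
\begin{aligned}
H(a_2,\varphi)&=-2J_2'(f_1)\varphi,\\
H(a_3,\varphi)&=-2J_3'(f_1)\varphi-2J_2''(f_1)(f_2,\varphi),\\
J_r'(f_1)\varphi&=\partial_f\mathcal J_r(f_1,f_1)\varphi-\mathcal J_r(\varphi,f_1)\qquad(r=2,3).
\end{aligned}\tag{12}
$$

Finally, in linear response, $f$ corresponds bijectively to $w$ (and $w_+$ if $j=1$) through a Volterra equation. Equation (9) gives

$$
\frac{J_1}\tau=\frac{j\,w_+^2}{2\tau}+\int_0^1(\gamma w^2-w)\,ds+O(\tau\|w\|^2).
$$

The minimizer has $jw_+=0$ and $w\to1/(2\gamma)$ as $\tau\to0$. Therefore $f_1\to f_0$ in $\mathcal H$, where

$$
f_0=\tfrac12\quad(j=0),\qquad f_0=\frac{\delta_0-\delta_1}{2\gamma}\quad(j=1). \tag{13}
$$

For $j=0$ we also have $H=2\tau(1+O(\tau))$ as an operator on $L^2(0,1)$.

## Appendix B: Theoretical proofs

Throughout this appendix the medium is nonlinear.

### 1. Short-time form of the work

We distinguish two cases.

- **Direct case, $e_1\notin S$.** We replace $M$ by $0$, also in Eq. (5), and let $P$ be the identity. Then $G(t)$ is parallel to $e_1$.
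- **Hidden case, $e_1\in S$.** We keep $M$ and let $P$ be the orthogonal projection onto $S^\perp$.

In both cases $PG$ is analytic and not identically zero, so

$$
PG(t)=t^\nu(\eta_0+t\eta_1+t^2\eta_2+\cdots),\qquad \eta:=\eta_0\notin S .
$$

Put $K=\nu+1-j$. For $j=0$ this is the depth of Sec. II.

In the direct case, $K=1$ and all $\eta_i$ are parallel to $e_1$. In the hidden case,

$$
K\ge2+j, \tag{14}
$$

because $G=e_1+O(t)$ for $j=0$ and $G=(t-\gamma t^2/2)e_1+O(t^3)$ for $j=1$.

Let $N=U-\frac12z\cdot Mz$ and $y[f]=G*f$. The process $\zeta=Z-y$ obeys the undriven Eq. (4) with the additional force $-[\nabla N(\zeta+y)-\nabla N(\zeta)]$. Define

$$
n[y](t)=\langle\nabla N(\zeta_t+y(t))\rangle-\langle\nabla N\rangle_\pi .
$$

The mean displacement of $Z$ solves the linear equation (5) with source $fe_1-n$. The response matrix of that equation is symmetric, since $M$ and $\Gamma$ are. Thus

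$$
x(t)-x(0)=e_1\cdot y(t)-\int_0^tG(t-u)\cdot n(u)\,du .
$$

If $n_r$ denotes the Taylor term of degree $r$, then for $r\ge2$,

$$
\mathcal J_r(h,f)=\int_0^\tau\dot y[h](\tau-t)\cdot n_r\big[y[f]\big](t)\,dt. \tag{15}
$$

We may replace $y$ by $Py$ in both places. Indeed, in the hidden case $\nabla N$ is invariant under translations in $S$, and its component along $S$ is constant.

**Lemma 1.** *Uniformly for bounded continuous $y$ and $t\le\tau$,*

$$
\begin{aligned}
n[y](t)={}&\big\langle\nabla N(z+y(t))-\nabla N(z)\big\rangle_\pi\\
&-\int_0^t(t-u)^j\big\langle\nabla^2N(z+y(t))\,[\nabla N(z+y(u))-\nabla N(z)]\big\rangle_\pi du+O(\tau^{j+3/2}).
\end{aligned}
$$

*The same error bound holds for each fixed number of derivatives in $y$.*

*Proof.* Let $\zeta^u$ solve the equation for $\zeta$, started at time $u$ from an equilibrium sample with position $z$. Let $\Phi_{u,t}$ be the derivative of $\zeta^u_t$ with respect to the initial position ($j=0$) or initial velocity ($j=1$). Equilibrium is stationary for the undriven dynamics, so Duhamel's formula gives

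$$
\langle\psi(\zeta_t)\rangle-\langle\psi\rangle_\pi=-\int_0^t\big\langle\nabla\psi(\zeta^u_t)\cdot\Phi_{u,t}[\nabla N(z+y(u))-\nabla N(z)]\big\rangle\,du
$$

for smooth $\psi$ with bounded derivatives. By (A1) and Gronwall's inequality,

$$
\Phi_{u,t}=(t-u)^j\,\mathrm{Id}+O(\tau^{j+1}),\qquad \langle|\zeta_t^u-z|\rangle=O(\tau^{1/2}),
$$

and all $y$-derivatives of $\Phi_{u,t}$ and $\zeta^u_t$ are $O(\tau^{j+1})$. Take $\psi=\partial_iN(\cdot+y(t))$, and replace $\zeta_t^u$ by $z$ and $\Phi_{u,t}$ by $(t-u)^j$. The integrand and its $y$-derivatives change by $O(\tau^{j+1/2})$. ∎

In rescaled variables,

$$
Py[f](\tau s)=\tau^K\sum_{i=0}^2\tau^i\,y_i[f](s)\,\eta_i+O(\tau^{K+3}),\qquad y_i[f](s)=\int_0^s(s-u)^{\nu+i}f(u)\,du .
$$

Since $\nu\ge j$, this holds in operator norm from $\mathcal H$ to $H^1(0,1)$. Inserting it and Lemma 1 into Eq. (15) gives, in the norm of multilinear forms on $\mathcal H$,

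$$
\mathcal J_2=\tau^{3K}\big[\mathcal A+O(\tau)\big],\qquad
\mathcal J_3=\tau^{4K}\Big[\sum_{i=0}^{1+j}\tau^i\mathcal B_i+o(\tau^{1+j})\Big]. \tag{16}
$$

The first form is

$$
\mathcal A(h,f)=\tfrac12\langle\partial_\eta^3N\rangle_\pi\int_0^1\dot y_0[h](1-u)\,y_0[f](u)^2\,du .
$$

The form $\mathcal B_i$ contains the *local terms*

$$
\tfrac16\langle\nabla^4N\rangle_\pi(\eta_{i_0},\eta_{i_1},\eta_{i_2},\eta_{i_3})\int_0^1\dot y_{i_0}[h](1-u)\prod_{l=1}^3y_{i_l}[f](u)\,du, \tag{17}
$$

summed over $i_0+i_1+i_2+i_3=i$. The last form, $\mathcal B_{1+j}$, also contains the *nonlocal term*

$$
-\int_0^1du\;\dot y_0[h](1-u)\int_0^u(u-v)^j\,\sigma\big(y_0[f](u),y_0[f](v)\big)\,dv. \tag{18}
$$

Here $\sigma(p,q)$ is the cubic Taylor term of $\langle\nabla\partial_\eta N(z+p\eta)\cdot[\nabla N(z+q\eta)-\nabla N(z)]\rangle_\pi$. Explicitly,

$$
\sigma(p,q)=C\Big(\frac{p^2q}2+\frac{q^3}6\Big)+D\,\frac{pq^2}2,\qquad C=\langle\nabla\partial_\eta N\cdot\nabla\partial_\eta^3N\rangle_\pi ,
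$$

with $D$ as in Eq. (8).

### 2. Proof of: Nonlinearity ⇒ $D>0$

Suppose $D=0$. Since $\pi$ has a positive density, $\partial_\eta^2U$ equals a constant $k$. Then

$$
U(z+p\eta)=U(z)+p\,\partial_\eta U(z)+kp^2/2\qquad\text{for all }p\in\mathbb R .
$$

Taking Hessians in $z$ gives $\nabla^2U(z+p\eta)=\nabla^2U(z)+p\,\nabla^2\partial_\eta U(z)$. The left side is bounded in $p$, so $\nabla^2\partial_\eta U=0$. Hence $\nabla^2U\,\eta$ is constant, contradicting $\eta\notin S$.

### 3. Proof of: $D>0$ ⇒ Nonzero symmetry defect

Let $\mathcal W$ be one of the forms in Eq. (16), of degree $r$ in $f$. Motivated by Eq. (12), define its *defect* as the functional

$$
\ell_{\mathcal W}(\varphi)=\partial_f\mathcal W(f_0,f_0)\varphi-\mathcal W(\varphi,f_0)\qquad\text{on even }\varphi .
$$

Let $\varphi_0=\frac12$ for $j=0$ and $\varphi_0=(\delta_0+\delta_1)/(2\gamma)$ for $j=1$. This protocol is even, and $y_i[\varphi_0]=y_i[f_0]$ is a positive multiple of $s^{K+i}$. The forms depend on their arguments only through the $y_i$, so homogeneity gives

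$$
\ell_{\mathcal W}(\varphi_0)=(r-1)\,\mathcal W(\varphi_0,f_0). \tag{19}
$$

Each of $\mathcal A$, $\mathcal B_0$ and, when $j=1$, $\mathcal B_1$ is a single average times a form that is positive at $(\varphi_0,f_0)$. The averages are $\langle\partial_\eta^3N\rangle_\pi$, $\langle\partial_\eta^4N\rangle_\pi$ and $\langle\partial_\eta^3\partial_{\eta_1}N\rangle_\pi$. By Eq. (19), each of these forms either vanishes identically or has nonzero defect. It remains to treat the last form.

**Lemma 2.** *If $\mathcal B_0=0$, then $\mathcal B:=\mathcal B_{1+j}$ has nonzero defect.*

*Proof.* Suppose $\ell_{\mathcal B}=0$. Put

$$
\mu=\nu+K,\qquad d=2\mu+2=4K+2j .
$$

*Step 1: the form $\mathcal B(\cdot,f_0)$ vanishes.* Every term of $\mathcal B(h,f_0)$ is a multiple of $\int_0^1\dot y_i[h](1-u)\,u^m\,du$ with $m=3K+1+j-i$. After integration by parts, this is a multiple of $\int_0^1h(s)(1-s)^{\nu+i+m}ds$, and $\nu+i+m=d$. Hence

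$$
\mathcal B(h,f_0)=\beta\int_0^1h(s)(1-s)^d\,ds
$$

for a constant $\beta$. Equation (19) gives $\beta=0$.

*Step 2: the remaining part has only one possible shape.* Differentiating Eqs. (17) and (18) gives $\partial_f\mathcal B(f_0,f_0)\varphi=\int_0^1\varphi\,\Delta\,ds$, where

$$
\Delta(s)=\sum_{i=0}^{1+j}\int_s^1(u-s)^{\nu+i}E_i(u)\,du. \tag{20}
$$

The local terms contribute to $E_i$ multiples of

$$
(1-u)^{K-1+i_0}\,u^{2K+i_1+i_2},\qquad i+i_0+i_1+i_2=1+j .
$$

The nonlocal term contributes to $E_0$ a positive multiple of

$$
\begin{aligned}
E(u)={}&-(1-u)^{K-1}\int_0^u(u-v)^j\Big[Cu^Kv^K+\frac D2v^{2K}\Big]dv\\
&-\int_u^1(v-u)^j(1-v)^{K-1}\Big[\frac C2\big(v^{2K}+u^{2K}\big)+Du^Kv^K\Big]dv .
\end{aligned}\tag{21}
$$

Thus $E_i$ is a polynomial of degree at most $3K+j-i$, divisible by $(1-u)^{K-1}$. It follows that $\Delta$ has degree at most $d$ and is divisible by $(1-s)^\mu$.

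By Step 1, $\int\varphi\Delta=0$ for all smooth even $\varphi$, so

$$
\Delta(s)=-\Delta(1-s). \tag{22}
$$

Therefore $\Delta$ is also divisible by $s^\mu$. The remaining factor has degree at most two and is odd about $s=\frac12$. Hence, for some real $c_0$,

$$
\Delta(s)=c_0\,s^\mu(1-s)^\mu(1-2s). \tag{23}
$$

*Step 3: the hidden case.* Near $u=0$, the local contributions to $E_i$ are $O(u^{2K})$. Writing $\int_u^1=\int_0^1-\int_0^u$ in Eq. (21) gives

$$
E(u)=(\text{polynomial of degree}\le j)-\alpha D\,u^K+O(u^{K+1}),
$$

where $\alpha=\int_0^1v^{K+j}(1-v)^{K-1}dv>0$. Splitting the integrals in Eq. (20) in the same way, we find

$$
\Delta(s)=\Pi(s)+\alpha'D\,s^{\mu+1}+O(s^{\mu+2}).
$$

Here $\alpha'\ne0$, and $\Pi$ is a polynomial of degree at most $\nu+1+j$. By Eq. (14), this degree is less than $\mu$.

Comparing the coefficient of $s^\mu$ with Eq. (23) gives $c_0=0$. The coefficient of $s^{\mu+1}$ then gives $D=0$.

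*Step 4: the direct case.* Now $K=1$ and $\nu=j$. All $\eta_i$ are parallel to $\eta$, so $\mathcal B_0=0$ removes every local term. The condition $\beta=0$ becomes

$$
\int_0^1(1-v)^j\sigma(1,v)\,dv=0 .
$$

Also, $\Delta^{(j+1)}$ is a nonzero multiple of $E$, so Eq. (22) gives $E(0)=(-1)^jE(1)$. Evaluating both conditions, we get:

| | $E(0)$ | $E(1)$ | $\beta=0$ | $E(0)=(-1)^jE(1)$ |
|---|---|---|---|---|
| $j=0$ | $-C/6$ | $-C/2-D/6$ | $7C+4D=0$ | $2C+D=0$ |
| $j=1$ | $-C/8$ | $-C/6-D/24$ | $11C+5D=0$ | $7C+D=0$ |

Each pair of equations forces $D=0$.

In both cases we have contradicted $D>0$. ∎

### 4. Proof of: Nonlinearity ⇒ Asymmetry at short durations

Suppose first that $\mathcal A\neq0$. Equations (12), (13) and (16) give

$$
H(a_2,\varphi)=-2\tau^{3K}\big[\ell_{\mathcal A}(\varphi)+o(1)\big].
$$

The defect is nonzero, so $a_2\ne0$ for all short $\tau$.

Now suppose $\mathcal A=0$. Then $\mathcal J_2=O(\tau^{3K+1})$. Since $\|H^{-1}\|=O(\tau^{-1})$, Eq. (11) gives $f_2=O(\tau^{3K})$. Because $2K>j$,

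$$
J_2''(f_1)f_2=O(\tau^{6K+1})=o(\tau^{4K+1+j}).
$$

Let $\mathcal B_i$ be the first nonzero form in Eq. (16). By Appendix B3, it exists and has nonzero defect. Uniformly for even $\varphi$ with $\|\varphi\|\le1$,

$$
H(a_3,\varphi)=-2\tau^{4K+i}\big[\ell_{\mathcal B_i}(\varphi)+o(1)\big]. \tag{24}
$$

Thus $a_3\neq0$ for all short $\tau$. This proves part 2.

If $U$ is even, then $x[-f]=-x[f]$, so $\mathcal J_2=0$ and $a_2=0$. For $j=0$ we have $H=2\tau(1+O(\tau))$. Equation (24) then gives $\|a_3\|\sim\|\ell_{\mathcal B_i}\|\,\tau^{4K-1+i}$ with $i\in\{0,1\}$, which proves part 4.

For $j=0$ and $K=1$, the defect of $\mathcal B_0$ has density

$$
\frac{\langle\partial_1^4U\rangle_\pi}{48}\big[1-s^3-(1-s)^3\big]=\frac{\langle\partial_1^4U\rangle_\pi}{16}\,s(1-s),
$$

which yields Eq. (7).

### 5. Proof of: Asymmetry at short durations ⇒ Asymmetry outside a discrete set

Let $j=0$. The undriven generator $L$ is self-adjoint and nonpositive on $L^2(\pi)$, with form domain $H^1(\pi)$. By the spectral theorem, $e^{tL}$ is a holomorphic family of contractions on both spaces for $\operatorname{Re}t>0$.

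Let $A=\partial_1$ and $q=\partial_1U\in H^1(\pi)$. The adjoint $A^*=-A+q$ satisfies

$$
\|A^*\psi\|^2=\|A\psi\|^2+\langle|\psi|^2\partial_1^2U\rangle_\pi .
$$

So both $A$ and $A^*$ are bounded from $H^1(\pi)$ to $L^2(\pi)$.

The driven generator is $L+fA$. Iterating Duhamel's formula shows that the first three response kernels of $b=\langle q\rangle$ are

$$
\langle q\;e^{t_1L}q\rangle_\pi,\qquad
\langle(e^{t_2L}q)(Ae^{t_1L}q)\rangle_\pi,\qquad
\langle(A^*e^{t_3L}q)(e^{t_2L}Ae^{t_1L}q)\rangle_\pi,
$$

where $t_1,t_2,t_3$ are successive time differences. After the substitution $t_i=\tau s_i$, these kernels are uniformly bounded and holomorphic in $\operatorname{Re}\tau>0$. Since $\dot x=f-b$, the forms $\mathcal J_1,\mathcal J_2,\mathcal J_3$ on $L^2(0,1)$ are holomorphic there too.

The operator $H$ is invertible for every real $\tau>0$. By Eq. (11), the function $\|a_2\|^2+\|a_3\|^2$ is therefore real analytic on $(0,\infty)$. It is positive for all short $\tau$, so it has finitely many zeros in each bounded interval. This proves part 3.

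### 6. Proof of: Symmetry of $x$ and $\lambda$ ⇏ Optimality

Let $j=0$. The symmetric protocols are $f=F/2+\psi$ with $\psi$ odd. The mean trajectory is symmetric exactly when the odd part of $\dot x[f]$ vanishes.

At $F=0$ and $\psi=0$, the derivative of this condition with respect to $\psi$ is the form

$$
\int_0^\tau\varphi\,\dot x_1[\psi]\,dt=\tfrac12H(\varphi,\psi)\qquad(\varphi,\psi\text{ odd}),
$$

where we used the symmetry of $\mathcal J_1$. This form is coercive, so the implicit function theorem gives a solution for every small $F$.

At a nonexceptional duration and for small $F\neq0$, the unique optimum is asymmetric. Hence no symmetric protocol is optimal, which proves Corollary 2.

## Appendix C: Counterexample without detailed balance

Set $\kappa=\gamma=1$ and introduce bath coordinates $Y_0,\dots,Y_3$. Put $\Xi=X-Y_0$ and $V_i=i(\Xi-Y_i)$ for $i=1,2,3$. For a Schwartz function $g$ on $\mathbb R^3$, consider

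$$
\begin{aligned}
\dot X&=\lambda-X+g(V)+\sqrt2\,\xi,\\
\dot Y_0&=-Y_0+g(V)+\sqrt2\,\xi_0,\\
\dot Y_i&=V_i+\sqrt2\,\xi_i\qquad(i=1,2,3).
\end{aligned}
$$

The variables $(\Xi,Y_1,Y_2,Y_3)$ form a stable Ornstein–Uhlenbeck process that does not depend on $g$, and $Y_0$ is a stable linear filter of $g(V)$ and noise. So there is a steady state at $\lambda=0$, from which we start. The vector $V$ is Gaussian with a fixed covariance $\Sigma$, and its mean $m$ is linear in $\lambda$.

The work associated with $\langle\Xi\rangle$ is that of a viscous liquid. By Ref. [1], it is minimized by the symmetric protocol

$$
\lambda(t)=v(1+t),\qquad v=\frac{\lambda_{\rm f}}{2+t_{\rm f}}. \tag{25}
$$

Along this protocol, $\langle\Xi\rangle=vt$ and $m_i=v(1-e^{-it})$. These means are zeros of

$$
Q(m)=m_1m_3-m_2^2+m_1m_2-m_1^2
$$

for all $v$ and $t$.

Choose $g$ so that its convolution with the centered Gaussian of covariance $\Sigma$ equals $Q(m)^2e^{-\epsilon|m|^2}$. For small $\epsilon>0$, dividing the Fourier transforms gives a Schwartz function. Then

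$$
x(t)=\langle\Xi(t)\rangle+\int_0^te^{-(t-u)}\,Q(m(u))^2e^{-\epsilon|m(u)|^2}du. \tag{26}
$$

The second term and its first variation vanish along Eq. (25), so that protocol is a critical point of the full work. The short-time uniqueness argument of Appendix A2 uses only stationarity and the boundedness of the derivatives of the forces. Hence Eq. (25) is the unique optimum for all sufficiently short $t_{\rm f}$ and small $\lambda_{\rm f}$, and both $\lambda^*$ and $x^*$ are symmetric.

The response is nevertheless nonlinear. For a unit step in $\lambda$,

$$
m=\big(te^{-t},\;2(e^{-t}-e^{-2t}),\;\tfrac32(e^{-t}-e^{-3t})\big),
$$

so $Q(m)\sim-t^2e^{-2t}$ at large $t$. By analyticity, $Q(m(t))$ vanishes on no interval. The second term of Eq. (26), which is even in $\lambda$, is then positive for every $t>0$. Thus statement (d) of Corollary 1 does not imply (b) without detailed balance.
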